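\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MM}{\mathbf M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\GS}{\mathrm{GS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Ground state magnetization of even mean-field spin glasses\\ in a microscopic external field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the ground state of a Gaussian mean-field spin glass responds when a field of strength $hN^{-1/2}$ is switched on from zero. We treat every mixed even $p$-spin model with Ising spins, including the Sherrington-Kirkpatrick model in a uniform field, and every spherical mixed even model in which all even interactions are present. As a function of $h\ge0$, the rescaled magnetization converges in the Skorokhod topology to a process whose law is given by a Parisi equation. For Ising spins the limit increases only by jumps. For spherical spins it also has a linear part with deterministic slope. We compute the intensity of the jumps for all $h$, and show that as $h\to\infty$ it tends to the density of equilibrium avalanches predicted by Le Doussal, M\"uller and Wiese. The Ising proof uses log-concavity and a Guerra-type interpolation to control the configurations within order one of the maximal energy.
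\end{abstract}

\section{Introduction}
\subsection{Model set-up and notations}

Spins take values in $\{-1,1\}^N$ (the \emph{Ising model}) or in the sphere of radius $\sqrt N$ in $\mathbb R^N$ (the \emph{spherical model}). Write $R(\sigma,\tau)=\sigma\cdot\tau/N$, $r=|R|$ and $\|\sigma-\tau\|^2=2-2R(\sigma,\tau)$. The Hamiltonian is $H=\sum_pc_pH_p$, where $p$ runs over the positive even integers and the $H_p$ are independent centered Gaussian fields with covariance $NR^p$. Thus
\[
\E H(\sigma)H(\tau)=N\xi(R(\sigma,\tau)),\qquad \xi(x)=\sum_pc_p^2x^p .
\]
We assume $c_p\ge0$ and $0<\sum_p2^pc_p^2<\infty$. \textbf{In the spherical model we also assume $c_p>0$ for every even $p$.} The Ising model with $\xi(x)=x^2/2$ is the Sherrington-Kirkpatrick (SK) model. Ground states are maximizers.

Let $\mathbf g$ be either $\one=(1,\dots,1)$ or an independent standard Gaussian vector, and put $M(\sigma)=\mathbf g\cdot\sigma/\sqrt N$. For $h\ge0$ define
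\[
E_N(h)=\max(H+hM)-\max H,\qquad m_N(h)=E_N'(h+).
\]
So $m_N(h)$ is the total magnetization of the ground state in the field $hN^{-1/2}\mathbf g$, divided by $\sqrt N$. We will often use the level sets $A_L=\{\sigma:H(\sigma)\ge\max H-L\}$.

\subsection{Background}

A field of order $N^{-1/2}$ shifts energies by amounts of order one, which is enough to reorder the best states of a spin glass. For the 2-spin spherical model this regime was studied by Baik, Collins-Woodfin, Le Doussal and Wu \cite{BCLW} and by Landon and Sosoe \cite{LS}. Collins-Woodfin \cite{CW} proved that at low temperature $M$ is asymptotically the sum of a Gaussian and a two-valued variable. That model has a single pair of opposite states, and the field only chooses between them. For Ising spins at high temperature, weak fields are treated in \cite{DW}.

With replica symmetry breaking, many states compete. Physicists expect the magnetization curve of a sample to be a staircase, with steps of height $\sqrt N$ at field spacings $N^{-1/2}$ \cite{YR,LMW}. The steps are called equilibrium avalanches. Building on work on Burgers turbulence \cite{BMP}, Le Doussal, M\"uller and Wiese \cite{LMW} computed their density at zero temperature by the replica method.

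To prove such a statement one must resolve energy differences of order one at the top of the landscape. Subag and Zeitouni \cite{SZ} did this for pure spherical models, where the top states are orthogonal up to sign. For Ising models, the multiple peaks theorem of Chen, Handschy and Lerman \cite{CHL} works in energy windows of size $\ep N$. At fixed positive temperature, the overlap structure was identified by Panchenko \cite{Pan,Book} for generic models and by Aronow and Lopatto \cite{AL} for all even Ising models. However, Gibbs samples at fixed temperature have energy of order $N$ below the maximum.

\subsection{Scope and organization of this paper}

We find the limit of the whole curve $m_N$ and the law of its jumps. We do not treat odd interactions, positive temperature or an additional macroscopic field.

Section \ref{sec:main} states the results. Section \ref{sec:prelim} collects preliminaries and states three lemmas on the level sets. Sections \ref{sec:conv} and \ref{sec:jumps} deduce the theorems from them. The lemmas are proved for Ising spins in Section \ref{sec:count}, and Section \ref{sec:sphere} completes the spherical case.

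Several tools are borrowed. The duplication and barycenter argument of Section \ref{sec:geom} is a zero-temperature version of Panchenko's \cite{Pan}. The comparison in Lemma \ref{lem:interp} is of Guerra's type \cite{Gue}, applied to negative moments as in \cite{Tal}. Log-concavity has recently been used for other purposes in spin glass theory, for example in \cite{CHI}.

\section{Summary of main theorems}\label{sec:main}

Let $\cU$ be the set of nondecreasing, right-continuous, integrable functions $[0,1)\to[0,\infty)$. The zero-temperature Parisi formula (Section \ref{sec:parisi}) provides an order parameter $\gamma\in\cU$. In the spherical model it also provides a constant $\chi_0>0$. For Ising spins set $\chi_0=0$. Let $\nu$ be the measure on $[0,1)$ with $\nu([0,q])=\gamma(q)$.

For a convex Lipschitz function $\psi$ and a standard Brownian motion $W$, consider
\begin{equation}\label{eq:U}
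\partial_sU+\tfrac12\big(U_{xx}+\gamma(s)U_x^2\big)=0,\quad U(1,\cdot)=\psi;
\qquad \mathrm dV_s=\gamma(s)U_x(s,V_s)\dd s+\mathrm dW_s,\quad V_0=0.
\end{equation}
We write $U^\psi$ for the solution. Under $\E^\psi_q$, the processes $V,V'$ are copies of this diffusion that agree up to time $q$ and then move independently. Put $\Delta=|V_1'|-|V_1|$.

\begin{theorem}\label{thm:main}
In the Ising and spherical models above, $m_N$ converges in law to $h\mapsto\chi_0h+m(h)$ in the Skorokhod $J_1$ topology on $[0,\infty)$. Here $m$ is the right derivative of a random continuous convex function $\cE$ with $\cE(0)=0$. The law of $\cE$ is determined by
\begin{equation}\label{eq:fdd}
\E\max_{i\le n}\big(\cE(h_i)+y_i\big)=U^\psi(0,0),\qquad \psi(x)=\max_{i\le n}\big(h_i|x|+y_i\big),
\end{equation}
for all $n$, $h_i\ge0$ and $y_i\in\mathbb R$. For each $h$, the variable $m(h)$ has the law of $|V_1|$ with $\psi(x)=h|x|$.
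\end{theorem}

To read off the joint distribution functions from \eqref{eq:fdd}, take $h_1=0$ and differentiate in $y_1$ from the right.

\begin{theorem}\label{thm:jumps}
In the same models, the following hold.
\begin{enumerate}
\item[(a)] Almost surely, $m(h)-m(0)$ equals the sum of the jumps of $m$ in $(0,h]$, for every $h$.
\item[(b)] For every Borel $f\ge0$ and $0\le a<b$,
\[
\E\sum_{\text{jumps }h\in(a,b]}f\big(m(h-),m(h)\big)=\int_a^b\rho_h(f)\dd h,\qquad
\rho_h(f)=\int\E_q^{h|\cdot|}\big[\Delta_+\,f(|V_1|,|V_1'|)\big]\,\nu(\mathrm dq).
\]
\item[(c)] If $f(x,y)=f_0(y-x)$ with $f_0\in C_c((0,\infty))$, then $\rho_h(f)\to\int_0^\infty f_0(t)\rho(t)\dd t$ as $h\to\infty$, where
\begin{equation}\label{eq:LMW}
\rho(t)=t\int\frac{e^{-t^2/(4(1-q))}}{\sqrt{4\pi(1-q)}}\,\nu(\mathrm dq).
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Application to susceptibility}

The theorems split the limiting response into two parts. Deformation of a single state contributes the slope $\chi_0$, which vanishes for Ising spins. All the rest comes from jumps between distant states. The proof of part (c) also shows that $m(h)/h\to\int_0^1\gamma$ in probability as $h\to\infty$. Thus $\chi_0$ and $\chi_0+\int_0^1\gamma$, known in physics as the zero-field-cooled and field-cooled susceptibilities, are the smooth slope and the large-field slope of the same curve. In the SK model $\nu$ has a smooth density and full support \cite{HBC}, so every range of overlaps contributes to the jumps.

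\subsection{Comparison with the results of \cite{CW} and \cite{LMW}}

In the 2-spin spherical model with $\xi(x)=x^2/2$ one has $\gamma=0$ and $\chi_0=1$. Our assumptions exclude that model, but our formula then reads $h+|W_1|$. This agrees with the result of \cite{CW} as the temperature tends to zero, and it has no jumps.

Formula \eqref{eq:LMW} is equation (57) of \cite{LMW}, and \eqref{eq:fdd} is a counterpart of their multi-component flow equation. At finite $h$ the symmetry $\sigma\mapsto-\sigma$ corrects their formula, and part (b) gives the corrected intensity. They also derive a power law for $\rho$ near zero from the predicted behavior of $\gamma$ near $1$. We do not address that step.

\section{Preliminaries}\label{sec:prelim}
\subsection{The Parisi formula at zero temperature}\label{sec:parisi}

\paragraph{Ising spins.} For $\alpha\in\cU$ let $\Phi=\Phi_\alpha$ solve $\partial_s\Phi+\frac12\xi''(\Phi_{xx}+\alpha\Phi_x^2)=0$ with $\Phi(1,x)=|x|$. Put
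\[
\theta(s)=s\xi'(s)-\xi(s),\qquad \Psi_\alpha(s,x)=\Phi_\alpha(s,x)-\frac12\int_s^1\alpha\dd\theta,\qquad \cP(\alpha)=\Psi_\alpha(0,0).
\]
Then $\GS:=\lim N^{-1}\max H=\min_\cU\cP$ \cite{AC}, and the minimizer $\gamma$ is unique \cite[Theorem 4]{CHL}.

Let $B$ be a centered Gaussian martingale with variance $\xi'(s)$, and let $\mathrm dZ=\alpha\xi''\Phi_x(s,Z)\dd s+\mathrm dB$ with $Z_0=0$. Put $\mu_s=\Phi_x(s,Z_s)$, $\Gamma(s)=\E\mu_s^2$ and $\kappa(s)=\E\Phi_{xx}(s,Z_s)$. We use the following facts from \cite[Section 2]{CHL}. The function $\Phi$ is even, convex and $1$-Lipschitz in $x$. Its $x$-derivatives are continuous and bounded away from $s=1$. For $s\le t$,
\begin{equation}\label{eq:control}
\Phi(s,x)=\sup_{a\text{ adapted},\,|a|\le1}\E\Big[\Phi\Big(t,x+\int_s^t\alpha\xi''a+B_t-B_s\Big)-\frac12\int_s^t\alpha\xi''a^2\Big].
\end{equation}
Moreover $\mathrm d\mu=\Phi_{xx}\dd B$, $\Gamma'=\xi''\E\Phi_{xx}^2$ and $\mathrm d\kappa=-\alpha\dd\Gamma$. The derivative of $\cP$ at $\alpha$ towards $\tilde\alpha\in\cU$ is $\frac12\int\xi''(\tilde\alpha-\alpha)(\Gamma(s)-s)\dd s$. For $\alpha=\gamma$ this gives
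\begin{equation}\label{eq:opt}
\int_s^1\xi''(t)(\Gamma(t)-t)\dd t\ge0,\qquad\text{with equality and }\Gamma(s)=s\text{ for }s\in\supp\nu .
\end{equation}

\paragraph{Spherical spins.} Here $\GS$ is the minimum of $\frac12\int_0^1(\xi''\chi+1/\chi)$ over functions $\chi(q)=\chi_0+\int_q^1\gamma$ with $\chi_0>0$ and $\gamma\in\cU$ \cite{CS,JT}. The minimizer is unique. For it, the function $k(q)=\int_q^1(\xi'(s)-\int_0^s\chi^{-2})\dd s$ is nonnegative, vanishes on $\supp\nu$, and satisfies $k'(1)=0$ \cite{CS}.

\begin{lemma}\label{lem:a}
In the Ising model, let $\alpha\in\cU$ be nonzero and put $a=\min\supp\mathrm d\alpha$. Suppose that $\Gamma(a)=a$ and that $\alpha$ minimizes $\cP$ among the elements of $\cU$ vanishing on $[0,a)$. Then $a=0$, and hence $\alpha=\gamma$.
\end{lemma}
\begin{proof}
Suppose $a>0$. Varying towards $\alpha\ind_{[b,1)}$ gives $\int_a^b\xi''\alpha(\Gamma(s)-s)\dd s\le0$ for all $b>a$, so $\Gamma'(a)\le1$. On $[0,a]$ the process $\Phi_{xx}(s,B_s)$ is a martingale, so both factors of $\Gamma'=\xi''\E\Phi_{xx}^2$ are nondecreasing. Since $\Gamma(0)=0$ and $\Gamma(a)=a$, we get $\Gamma'\equiv1$ there, and the martingale is a nonzero constant. Then $\Phi(a,\cdot)$ is not Lipschitz, a contradiction.
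\end{proof}

\begin{lemma}\label{lem:gamma}
In both models, $0<\gamma(q)\le C(1-q)^{-3/5}$ for $0<q<1$. In the Ising model $\partial_x^2\Phi_\gamma(0,0)=\int_0^1\gamma$. In the spherical model $\gamma$ is bounded.
\end{lemma}
\begin{proof}
Take Ising spins. By \eqref{eq:opt}, $\Gamma(s)\ge s$ along a sequence $s\uparrow1$. So the martingale limit $\mu_1$ takes values $\pm1$, and $\E|\mu_1-\mu_s|=1-\Gamma(s)$. H\"older's inequality gives
\begin{equation}\label{eq:kappa}
\int_s^1\xi''\kappa=\E(\mu_1-\mu_s)(B_1-B_s)\le C(1-\Gamma(s))^{9/10}(1-s)^{1/2}.
\end{equation}
Since $\kappa\ge0$ is nonincreasing, the same sequence shows that $\kappa(1-)=0$. Hence $\kappa(s)=\int_s^1\gamma\dd\Gamma\ge\gamma(s)(1-\Gamma(s))$. In particular
\[
\kappa(0)=\int(1-\Gamma)\dd\nu=\int(1-q)\,\nu(\mathrm dq)=\int_0^1\gamma .
\]
This excludes $\gamma=0$, because $\partial_x^2\Phi_0(0,0)>0$. Lemma \ref{lem:a} now gives $0\in\supp\nu$. For $s\in\supp\nu$, \eqref{eq:opt} and \eqref{eq:kappa} give
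\[
c\,\gamma(s)(1-s)^2\le\gamma(s)\int_s^1\xi''(1-\Gamma)\le C(1-s)^{7/5}.
\]
The upper bound follows, since $\gamma$ is constant across gaps of the support.

Take spherical spins, and let $a=\min(\supp\nu\cup\{1\})$. If $a>0$, then $k(a)=k'(a)=k'(0)=0$ and $k'$ is strictly concave on $[0,a]$. This forces $k(0)<0$, so $a=0$. If $\supp\nu$ does not accumulate at $1$, then $\gamma$ is bounded. If it does, Rolle's theorem gives $\chi=(\xi'')^{-1/2}$ along a sequence tending to $1$. Then $\gamma(1-)=-\chi'(1-)$ is finite.
\end{proof}

\subsection{Preliminaries on cascades}\label{sec:cascade}

Let $\alpha\in\cU$ be a step function with jumps at $0\le q_1<\dots<q_k$. In the tree with leaves $l\in\mathbb N^k$, label the children of each vertex of depth $j-1$ by an independent Poisson process of intensity $e^{-\alpha(q_j)x}\dd x$. Let $e_l$ be the sum of the labels along the path to $l$. Put $Q_{ll}=1$, and $Q_{ll'}=q_j$ if $l,l'$ first differ in coordinate $j$. Running a Brownian motion that branches at the times $q_j$ gives Gaussian marks $Y_l$ with covariance $Q$. Define
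\[
\cE^\alpha(h)=\max_l(e_l+h|Y_l|)-\max_le_l .
\]
The following properties are standard; see \cite{Rue,BS} and \cite[Chapters 2 and 4]{Book}. In them $U$ and $V$ are defined by \eqref{eq:U} with $\alpha$ in place of $\gamma$.

\begin{enumerate}
\item[(C1)] Given that the Brownian motion is at $x$ at time $q_1$, the variable $\max_l(e_l+\psi(Y_l))$ has the law of $U^\psi(q_1,x)+\max_le_l$, and $\max_le_l$ is Gumbel. The same holds for time-changed marks, with the time-changed equation. For a sum over independent families of marks, the solutions add.
\item[(C2)] Add $\psi(Y_l)$ to $e_l$, rank the leaves again and subtract the maximum. The joint law of ranked energies and overlaps is unchanged. Given these, each mark has the law of $V_1$, and two marks with overlap $q$ have the law of $(V_1,V_1')$ under $\E^\psi_q$.
\item[(C3)] Put $\zeta=\alpha(1-)$. The gaps between ranked energies are independent exponentials with rates $\zeta,2\zeta,\dots$. Independently of them, the ranked overlaps are $Q_{ij}=\inf\{s:\alpha(s)\ge\zeta e^{-t_{ij}}\}$, where $t_{ij}$ are the coalescence times of the Bolthausen-Sznitman coalescent. In particular $Q_{12}$ has law $\mathrm d\alpha/\zeta$. The maxima of the classes $\{Q>s\}$ have independent exponential gaps with rates $\alpha(s),2\alpha(s),\dots$.
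\item[(C4)] An exchangeable ultrametric array with finitely many values that satisfies the Ghirlanda-Guerra identities is determined in law by the law of one entry. Sampling leaves with weights $e^{\beta e_l}$, $\beta>\zeta$, gives such an array, with $\PP(Q\le s)=\alpha(s)/\beta$ for $s<1$.
\end{enumerate}
We use (C3) to define the cascade for any bounded nonzero $\alpha\in\cU$.

For general $\alpha$, the function $U$ is given by the analogue of \eqref{eq:control}, with controls bounded by the Lipschitz constant of $\psi$. Let $\alpha\le\gamma$ vary in $L^1$, and let $\psi$ vary locally uniformly with bounded Lipschitz constant. Then $U$ varies locally uniformly, so by convexity $U_x$ converges almost everywhere along convergent sequences. Girsanov's theorem applies on $[0,s]$ for $s<1$, and the total drift after time $s$ is $O((1-s)^{2/5})$ by Lemma \ref{lem:gamma}. Hence \emph{the law of $(V_1,V_1')$ is weakly continuous in $(\alpha,\psi,q)$}. The same drift bound gives uniform Gaussian tails for $V_1$ and, for $z\ge0$,
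\begin{equation}\label{eq:tail}
\E_q^\psi\big[\Delta^2;\,|V_1'|\ge z\big]\le C(1-q)^{4/5}e^{-cz^2},\qquad \int_{[s,1)}(1-q)^{4/5}\dd\alpha(q)\le C(1-s)^{1/5}.
\end{equation}

\subsection{The landscape seen from a configuration}

On the cube put $X^\sigma(\tau)=H(\sigma\tau)-H(\sigma)$, where the product is coordinatewise. On the sphere replace $\sigma\tau$ by $O_\sigma\tau$, where $O_\sigma$ is a rotation taking $\one$ to $\sigma$. There we only use functionals that do not depend on the choice of $O_\sigma$. Counting $\sigma$ and $-\sigma$ as one configuration, define
\[
\MM(A)=\E\,\#\{\sigma:X^\sigma\in A\}.
\]
A function $u$ on $[0,1]$ is identified with $\tau\mapsto u(r(\one,\tau))$, and $\nu(u)=\int u\dd\nu$. Call $q\in(0,1)$ \emph{admissible} if $\nu(\{q\})=0$. For Ising spins, let $\cT$ be the set of Borel, $\nu$-a.e.\ continuous $u$ with $|u(q)|\le C(1-q)$. For spherical spins, let $\cT$ be the span of the indicators $\ind_{[0,q]}$ with $q$ admissible.

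Let $P_u$ be the law of $X-u$ under $\MM$ conditioned on $X\le u$. Thus $P_0$ is the law of the landscape seen from the ground state. A sequence of $[0,1]$-valued functionals $F$ of $X\le0$ is \emph{regular} if each is nonincreasing and $|F((1-\lambda)X)-F(X)|\le C\lambda$ for $0<\lambda<1$, uniformly in $N$.

\begin{lemma}\label{lem:count}
For $u\in\cT$ and regular $F$, we have $\MM(X\le u)\to e^{\nu(u)}$ and $P_u[F]-P_0[F]\to0$.
\end{lemma}

\begin{lemma}\label{lem:net}
Given $L,\ep,\delta>0$, there is $u\in\cT$ with the following property. For large $N$, with probability at least $1-\delta$, every point of $A_L$ is within distance $\ep$ of some $\sigma\in A_L$ with $X^\sigma\le u$.
\end{lemma}

For Ising spins, gauge invariance lets us replace $\mathbf g=\one$ by independent fair signs without changing the law of $E_N$. We do so from now on.

\begin{lemma}\label{lem:field}
In the Ising model, $\sup_N\E e^{m_N(h)}<\infty$ for each $h$. Also, for each $L$,
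\[
\lim_{q\uparrow1}\limsup_N\ \E\max\{|M(\sigma)-M(\tau)|:\sigma,\tau\in A_L,\ R(\sigma,\tau)>q\}=0 .
\]
\end{lemma}

We record three consequences of Lemmas \ref{lem:count} and \ref{lem:net}.

First, the largest size of an $\ep$-separated subset of $A_L$ is tight.

Second, products of regular functionals are regular. So Lemma \ref{lem:count} extends to continuous functions of finitely many of them. For a family of tuples of configurations, define its \emph{depth} $T(X)$ as the infimum over the family of $\max_l(-X(\tau^l))$. Then $1-e^{-T}$ is regular.

Third, let $J=(a,b]$ have admissible endpoints. Comparing $u$ with $u-(\|u\|_\infty+L+1)\ind_J$ gives
\begin{equation}\label{eq:shell}
\limsup_N\MM\big(X\le u,\ X(\tau)\ge-L\text{ for some }\tau\text{ with }r(\one,\tau)\in J\big)\le e^{\nu(u)}(\|u\|_\infty+L+1)\,\nu(J).
\end{equation}

\section{Proof of Theorem \ref{thm:main}}\label{sec:conv}

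Sections \ref{sec:geom} and \ref{sec:max} apply to both models. Section \ref{sec:add} finishes the proof for Ising spins.

\subsection{Geometry of the level sets}\label{sec:geom}

Call a set of matrices \emph{absent} if, for every $L$, the probability that it contains the overlap matrix of a tuple from $A_L$ tends to zero. Call a matrix \emph{present} if none of its neighborhoods is absent. Present matrices are positive semidefinite with unit diagonal, and they form a closed set. A compact set containing none of them is absent.

\begin{lemma}\label{lem:dup}
Let $Q$ be a present $n\times n$ matrix with $n\ge2$, and let $\max_{l<n}|Q_{ln}|\le c<1$. For every $k$ one can replace the index $n$ by $k$ copies and obtain a present matrix. The copies have overlap $Q_{ln}$ with each $l<n$, and their mutual overlaps lie in $[-c,c]$.
\end{lemma}
\begin{proof}
Suppose not. Then for some small $\ep$, the set $\mathcal O$ of matrices meeting these requirements up to error $4\ep$ is absent. Let $T_1,T_2,T_3$ be the depths of the following three families:
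\begin{enumerate}
\item tuples $(\tau^1,\dots,\tau^{n-1})$ such that the overlaps of $(\tau^1,\dots,\tau^{n-1},\one)$ are within $2\ep$ of $Q$;
\item $\ep$-separated tuples of size $n_0+1$;
\item tuples with overlap matrix in $\mathcal O$.
\end{enumerate}
Since $Q$ is present, Lemma \ref{lem:net} gives $u$ and $L$ such that $\MM(X\le u,\,T_1\le L)$ is bounded below along a subsequence. By Lemma \ref{lem:count}, $P_0(T_1<K-1)\ge4\delta$ along it, for some $K,\delta>0$. Choose $n_0$ so that $P_0(T_2\le2K+1)\le\delta$ for large $N$. Also $T_3\to\infty$ in $P_0$-probability.

Take an admissible $c'\in(c+2\ep,c+4\ep)$ and put $u_t=t\ind_{[0,c']}$. Call $\sigma$ \emph{good} if $X^\sigma\le u_t$ and the landscape $X^\sigma-u_t$ satisfies
\[
T_1<K,\qquad T_2>2K,\qquad T_3>2t+K .
\]
For each fixed $t>0$, Lemma \ref{lem:count} shows that the expected number of good points is eventually at least $\delta e^{t\gamma(c')}$. We bound this number independently of $t$, which is a contradiction because $\gamma(c')>0$.

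A good $\sigma$ lies in $A_t$ and maximizes $H$ on $\{r(\sigma,\cdot)>c'\}$. Distinct local maxima almost surely have distinct energies, so distinct good points have $r\le c'$. The $n-1$ witnesses of $T_1<K$ have energy above $H(\sigma)+t-K$, so they lie in $A_K$. It also follows that $X^\sigma-u_t>-2K$ at every point of $A_K$. Since $T_2>2K$, the set $A_K$ is covered by $n_0$ balls of radius $\ep$ centered in $A_K$.

If there were more than $kn_0^{n-1}$ good points, $k$ of them would have their witnesses in the same balls. These $k$ points and the $n-1$ centers would have overlap matrix in $\mathcal O$. Seen from any good point, this gives $T_3\le2t+K$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:ultra}
For every present $Q$, the matrix $(|Q_{ij}|)$ is ultrametric and equals $(s_is_jQ_{ij})$ for some signs $s_i$. For admissible $q$ and any $L$, the relation $r>q$ is an equivalence on $A_L$ with probability tending to one.
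\end{lemma}
\begin{proof}
Let $c=Q_{23}\ge|Q_{12}|,|Q_{13}|$. We claim that $Q_{12}=Q_{13}$. This is clear if $c=1$. Otherwise apply Lemma \ref{lem:dup} to index $3$ and then to index $2$, and realize the result by unit vectors. The barycenters $x_2,x_3$ of the two groups satisfy $|x_i|^2\le c+1/k$ and $x_2\cdot x_3=c$. So $|Q_{12}-Q_{13}|\le|x_2-x_3|\le\sqrt{2/k}$ for all $k$, proving the claim. Allowing for sign changes, $(|Q_{ij}|)$ is ultrametric and $Q_{ij}Q_{jl}Q_{li}\ge0$. The signs are now read off from one base point in each class of the relation $Q_{ij}\ne0$.

For the last statement it suffices to show that $A_L$ is unlikely to contain $\sigma,\tau$ with $|r(\sigma,\tau)-q|\le\ep$, when $\ep$ is small. Lemma \ref{lem:net} provides $\sigma'\in A_L$ with $r(\sigma,\sigma')\ge(1+q)/2$ and $X^{\sigma'}\le u$, where $u$ does not depend on $\ep$. By the first statement, with high probability $|r(\sigma',\tau)-q|\le2\ep$ for all such triples. Now apply \eqref{eq:shell} with $J$ shrinking to $q$.
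\end{proof}

\subsection{The highest local maxima}\label{sec:max}

Call $\sigma$ a \emph{$q$-maximum} if it maximizes $H$ on $\{r(\sigma,\cdot)>q\}$. It is a $q$-maximum in $A_x$ exactly when $X^\sigma\le x\ind_{[0,q]}$. So for admissible $q$,
\begin{equation}\label{eq:number}
\E\,\#\{q\text{-maxima in }A_x\}\to e^{x\gamma(q)}.
\end{equation}

\begin{lemma}\label{lem:cascade}
Let $q$ be admissible, and let $\sigma^1,\sigma^2,\dots$ be the $q$-maxima in order of decreasing energy. The array $(H(\sigma^i)-H(\sigma^1),\,r(\sigma^i,\sigma^j))$ converges in finite-dimensional distributions to that of the cascade of $\gamma\wedge\gamma(q)$.
\end{lemma}
\begin{proof}
Fix admissible $q_1<\dots<q_k=q$ and $\beta>\gamma(q)$. Let integers $L_N\to\infty$ so slowly that the mean in \eqref{eq:number} is at most $2e^{x\gamma(q)}$ for all integers $x\le L_N$. Let $\langle\cdot\rangle$ denote averaging over independent samples $\tau^1,\tau^2,\dots$ from the $q$-maxima in $A_{L_N}$, with weights proportional to $e^{\beta H}$. The expected mass outside $A_x$ is at most $Ce^{-(\beta-\gamma(q))x}$.

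Write $r_{ll'}=r(\tau^l,\tau^{l'})$. Let $F\in[0,1]$ be a function of the indicators $\ind\{r_{ll'}>q_j\}$ with $l,l'\le n$, and let $u$ be a linear combination of the $\ind_{[0,q_j]}$. We claim that
\begin{equation}\label{eq:inv}
I(u):=\E\Big\langle\frac{F\exp\big(\beta\sum_{l=2}^nu(r_{1l})\big)}{\langle e^{\beta u(r(\tau^1,\cdot))}\rangle^n}\Big\rangle=e^{-\nu(u)}I(0)+o(1).
\end{equation}

To prove this we truncate. Put $v=L\ind_{[0,q]}$ and take $L'\ge2L+2\|u\|_\infty+1$. Let $T$ be the depth of the family consisting of triples that violate transitivity of some relation $r>q_j$, and of $(n_0+1)$-tuples with pairwise $r\le q$. If $X\le0$ and $T(X)>L'$, then $\{X>-L'\}$ splits into at most $n_0$ classes of the relation $r>q$. The functions $u,v$ are constant on each class. Give a class $\mathcal C$ the weight
\[
e^{\beta v(\mathcal C)}\big(e^{\beta\max_{\mathcal C}X}-e^{-\beta L'}\big).
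\]
Let $S$ be the total weight. Let $S_F$ be the sum, over $(n-1)$-tuples of classes, of the product of their weights times $F$, with $\one$ as first replica. Take a nondecreasing Lipschitz $\omega$ that is $0$ below $L'+1$ and $1$ above $L'+2$, and set $\Theta(X)=\omega(T)S_F/S^n$.

The functionals $\omega(T)e^{-sS_F-tS}$ with $s,t\ge0$ are regular. Where $\omega(T)>0$, the pair $(S_F,S)$ stays in a compact set with $S\ge1-e^{-\beta L'}$. By Stone-Weierstrass, Lemma \ref{lem:count} applies to $\Theta$, and so
\begin{equation}\label{eq:trunc}
\E\sum_{\sigma:\,X^\sigma+u\le v}\Theta(X^\sigma+u-v)=e^{\nu(v)-\nu(u)}P_0[\Theta]+o(1).
\end{equation}

We compare the left side with $I(u)$, written as a sum over $\tau^1=\sigma$. Restricting that sum to $X^\sigma+u\le v$ costs little when $L$ is large, by the bound on the mass outside $A_x$. For fixed $L$, the restricted sum and the sum in \eqref{eq:trunc} are close in probability once $L'$ and then $n_0$ are large. This follows from the same bound, Lemma \ref{lem:ultra} and \eqref{eq:number}. Both sums are bounded uniformly in $L'$ and $n_0$. Indeed, if the sum in \eqref{eq:trunc} has $j$ terms, then each nonzero term has $S\ge c(L,u)j$ and $\Theta\le1/S$. Comparing \eqref{eq:trunc} for $u$ and for $0$ proves \eqref{eq:inv}.

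The second derivative of $t\mapsto I(tu)$ is bounded on $[-1,1]$, uniformly in $N$. So we may differentiate \eqref{eq:inv} at $t=0$:
\[
n\,\E\langle Fu(r_{1,n+1})\rangle=\frac{\nu(u)}\beta\,\E\langle F\rangle+\sum_{l=2}^n\E\langle Fu(r_{1l})\rangle+o(1).
\]
These are the Ghirlanda-Guerra identities for the discretized overlap. By Lemma \ref{lem:ultra} and (C4), the sampled array converges to that of the cascade with parameters $\gamma(q_j)$, equal parameters being merged.

Two samples have $r>q$ only if they coincide. Hence the largest weights and their discretized overlaps can be recovered from empirical frequencies in a large sample, with an error that is small uniformly in $N$. The limiting weights are distinct, positive and sum to one. So the ranked weights and their discretized overlaps converge jointly. Logarithms of ratios of weights give the energies. Since the $q_j$ were arbitrary, (C3) finishes the proof.
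\end{proof}

\subsection{Adding the field}\label{sec:add}

Take Ising spins and fix $h_0,\delta>0$. Every ground state at a field $h\le h_0$ lies in $A_{h_0m_N(h_0)}$. By Lemmas \ref{lem:field} and \ref{lem:ultra} and by \eqref{eq:number}, we can choose $L$, then an admissible $q$ near $1$, and then $n$, so that the following hold with probability at least $1-\delta$ for large $N$:
\begin{itemize}
\item all these ground states lie in $A_L$;
\item the relation $r>q$ divides $A_L$ into at most $n$ classes;
\item $|M|$ varies by at most $\delta$ on each class.
\end{itemize}
The top of each class is a $q$-maximum. So on this event, for all $h\le h_0$,
\begin{equation}\label{eq:approx}
0\le E_N(h)-\max_{i\le n}\big(H(\sigma^i)-H(\sigma^1)+h|M(\sigma^i)|\big)\le h_0\delta .
\end{equation}

Given $H$, the vector $(M(\sigma^i))_{i\le n}$ is asymptotically Gaussian with covariance $R(\sigma^i,\sigma^j)$, by the central limit theorem. By Lemma \ref{lem:ultra} we may choose the signs of the $\sigma^i$ so that this covariance is $r(\sigma^i,\sigma^j)+o(1)$. Lemma \ref{lem:cascade} therefore identifies the limit of the maximum in \eqref{eq:approx}. In the cascade, the $i$th energy is asymptotic to $-\gamma(q)^{-1}\log i$ and the marks are standard Gaussian. So leaves of rank above $n$ are negligible for large $n$, whatever their overlaps. By (C3), replacing $\gamma\wedge\gamma(q)$ by a fine step approximation from below, with the same top value, changes the first $n$ overlaps little.

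We obtain step functions $\alpha_k\le\gamma$ with $\alpha_k\to\gamma$ in $L^1$, and couplings such that
\begin{equation}\label{eq:cauchy}
\limsup_N\PP\Big(\sup_{h\le k}|E_N(h)-\cE^{\alpha_k}(h)|>1/k\Big)\le1/k .
\end{equation}
Hence the laws of $E_N$ and of $\cE^{\alpha_k}$ are Cauchy sequences in the Prokhorov metric on $C[0,\infty)$, with a common limit $\cE$.

For $\alpha_k$, formula \eqref{eq:fdd} is (C1), and the derivative at $h$ has the law of $|V_1|$ by (C2). The uniform tails and the continuity in Section \ref{sec:cascade} carry \eqref{eq:fdd} to the limit. By convexity, the derivatives converge jointly at all $h>0$ outside a countable set. This gives the law of $m(h)$ for those $h$, and then for all $h\ge0$ by right continuity. The point $h=0$ can be included in the joint convergence. Indeed, any joint limit of $m_N(0)$ is at most $m(0)$, and both have the law of $|W_1|$.

For $J_1$ convergence it remains to show that two jumps do not merge \cite[Theorem 13.3]{Bil}. Restrict to the event $m_N(h_0)\le L$. By Lemma \ref{lem:field}, choose an admissible $q_*$ so that, with probability close to one, points of $A_{h_0L}$ whose values of $|M|$ differ by more than $\delta$ have $r\le q_*$.

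Suppose that $h_1<h_2<h_3\le(h_1+\eta)\wedge h_0$ and that both increments of $m_N$ exceed $\delta$. Then the three ground states have pairwise $r\le q_*$. At the grid point $h\in\eta\mathbb Z\cap(h_1-\eta,h_1]$, all three are within $2\eta L$ of $\max(H+h|M|)$. Repeat the approximation above with error $\eta^2$, taking $q>q_*$ and a step function with $\alpha(q_*)=\gamma(q_*)$. Outside an event of probability $O(\eta^2)$, the cascade then has three leaves with pairwise $Q\le q_*$ within $3\eta L$ of $\max_l(e_l+h|Y_l|)$. By (C2) and (C3), this has probability at most $(3\eta L\gamma(q_*))^2$. The sum over grid points is $O(\eta)$, as required. \qed

\section{Proof of Theorem \ref{thm:jumps}}\label{sec:jumps}

This section uses only Lemma \ref{lem:gamma} and the convergence $\cE^{\alpha_k}\Rightarrow\cE$, so it applies to both models.

\subsection{The jump intensity}

Let $f\ge0$ be bounded and continuous, and let it vanish where $|x-y|\le\delta$. Fix $0<h<h'$ and put
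\[
\psi_z(x)=\max\big(h|x|,\ h'|x|-(h'-h)z\big).
\]
Consider the cascade of a step function $\alpha$, and let $m^\alpha$ be the right derivative of $\cE^\alpha$. Let $l(z)$ maximize $e_l+\psi_z(Y_l)$. As $z$ decreases, $l(z)$ switches from the ground state at $h$ to the ground state at $h'$, at a single point $z_*\ge0$. So for every $\eta>0$,
\[
f(m^\alpha(h),m^\alpha(h'))=\frac1\eta\int_0^\infty f(|Y_{l(z)}|,|Y_{l(z-\eta)}|)\dd z .
\]

Apply (C2) with $\psi_z$. Passing from $z$ to $z-\eta$ raises a leaf by $(h'-h)\eta$ if $|Y_l|\ge z$, by nothing if $|Y_l|\le z-\eta$, and by an intermediate amount otherwise. By (C3), the third leaf is this close to the top with probability $O(\eta^2)$. The second leaf is this close, with overlap in $\mathrm dq$, with probability $(1+O(\eta))(h'-h)\eta\dd\alpha(q)$. The marks have densities and Gaussian tails. So letting $\eta\to0$ with dominated convergence gives
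\begin{equation}\label{eq:two}
\frac{\E f(m^\alpha(h),m^\alpha(h'))}{h'-h}=\int_0^\infty\!\!\int\E_q^{\psi_z}\big[f(|V_1|,|V_1'|);\ |V_1|<z<|V_1'|\big]\dd\alpha(q)\dd z .
\end{equation}
The same formula holds with non-strict inequalities.

Let $\alpha=\alpha_k\to\gamma$, with $h,h'$ outside the countable set of fixed discontinuities of $m$. Use weak continuity and the domination \eqref{eq:tail}. Then $\E f(m(h),m(h'))/(h'-h)$ lies between the strict and the non-strict versions of the right side of \eqref{eq:two}, with $\nu$ in place of $\mathrm d\alpha$. Both are locally bounded in $h,h'$. As $h,h'\to h_*$ we have $\psi_z\to h_*|\cdot|$, which does not depend on $z$. Integrating either indicator over $z$ gives $\Delta_+$, so both bounds tend to $\rho_{h_*}(f)$.

Now sum over partitions of $(a,b]$ with mesh tending to zero. The sums $\sum_if(m(h_i),m(h_{i+1}))$ converge to the sum over jumps, and they are dominated by $\|f\|_\infty m(b)/\delta$. This proves (b) for our $f$ and for $a,b$ outside a countable set. Both sides of (b) are measures, so (b) holds in general.

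Part (b) holds equally for $\alpha_k$. Since $m^{\alpha_k}$ is a step function, the choice $f(x,y)=(y-x)_+$ gives
\[
\E\big[m^{\alpha_k}(b)-m^{\alpha_k}(0)\big]=\int_0^b\!\!\int\E_q^{h|\cdot|}\Delta_+^2\dd\alpha_k(q)\dd h .
\]
By \eqref{eq:tail}, both sides converge to the corresponding expressions for $\gamma$. So the expected increment of $m$ equals the expected sum of its jumps. As $m$ is nondecreasing, (a) follows.

\subsection{Large fields}

Let $\psi=h|\cdot|$ and $y=U_x/h$. For a step function $\alpha$, the function $y$ solves $\partial_sy+\frac12y_{xx}+\alpha hyy_x=0$ on $x>0$, with $y(s,0)=0$ and $y(1,x)=1$. Wherever $\alpha\ge\zeta$, the function $\tanh(\zeta hx)$ is a subsolution. The maximum principle and approximation therefore give
\[
\tanh(\gamma(s)hx)\le y(s,x)\le1\qquad\text{for a.e.\ }s\text{ and }x>0 .
\]

By Tanaka's formula, $|V|$ is a reflected diffusion with drift $\gamma hy$, driven by a Brownian motion $\widetilde W$. Fix $s_0<s_1<1$ with $\zeta=\gamma(s_0)>0$. After time $s_0$, the process $|V|$ dominates the reflected diffusion $\widehat V$ with drift $\zeta h\tanh(\zeta hx)$ started from $0$. The latter has the law of $|W_{s-s_0}+\zeta h(s-s_0)|$.

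The drift of $|V|$ falls short of $\gamma h$ by at most $2\gamma he^{-2\gamma h\widehat V}$. By Brownian scaling, the integral of this over $[s_0,s_1]$ is $O(1/h)$ in probability. With probability tending to one, $\widehat V$ has no zero after time $s_0+1/h$. So the local time that $|V|$ accumulates at $0$ after time $s_0$ also tends to zero. On $[s_1,1]$ we have $\widehat V\ge1$ outside an event of probability $Ce^{-ch^2}$, and then the shortfall there is at most $2e^{-\zeta h}$. Thus, whenever $\gamma(q)>0$,
\[
|V_1|-|V_q|=h\int_q^1\gamma+\widetilde W_1-\widetilde W_q+o(1)\quad\text{in probability}.
\]
Hence $\Delta\Rightarrow N(0,2(1-q))$ for $\nu$-a.e.\ $q$.

For $q\ge s_1$ and large $h$, the same estimates bound $\PP(|\Delta|>\delta)$ by $Ce^{-c/(1-q)}+Ce^{-ch^2}$. The crude drift bound gives $Ch^2(1-q)^{4/5}$. The smaller of the two is at most $C(1-q)^{7/10}$, which is $\nu$-integrable. Dominated convergence proves (c). \qed

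\section{Counting lemmas for Ising spins}\label{sec:count}

Let $X=X^\one$, viewed as a Gaussian vector indexed by the pairs $\pm\tau\ne\pm\one$. Every $X^\sigma$ has the law of $X$, so
\[
\varphi(v):=\log\MM(X\le v)=\log\big(2^{N-1}\PP(X\le v)\big).
\]
This function of the vector $v$ is nondecreasing and vanishes at $0$. It is concave by the Pr\'ekopa-Leindler inequality. Our aim is to show that its supergradients converge to $\nu$.

Put $w(q)=\xi(1)-\xi(q)\ge\xi(1)(1-q)$. Adding $t\xi(R(\one,\cdot))$ to $H$ turns $X$ into $X-tw$. So the Cameron-Martin formula and Gaussian concentration give, for each real $t$,
\begin{equation}\label{eq:CM}
\varphi(tw)=\log\E\exp\Big(\frac tN\max H-\frac{t^2\xi(1)}{2N}\Big)\to t\,\GS .
\end{equation}
In particular $\varphi$ is finite everywhere.

Fix $u\in\cT$, so that $|u|\le Cw$. Let $(\nu_N(\tau))\ge0$ be a supergradient of $\varphi$ at $u$, averaged over permutations of the coordinates. We also write $\nu_N$ for its image under $\tau\mapsto r(\one,\tau)$. Set $\gamma_N(q)=\nu_N([0,q])$ and $\chi_N=\int_0^1\gamma_N=\int(1-q)\,\nu_N(\mathrm dq)$.

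Testing the supergradient at $u+tw$ gives $t\nu_N(w)\ge\varphi((t-C)w)-\varphi(Cw)$. Let $N\to\infty$ and then $t\to\pm\infty$. We find
\begin{equation}\label{eq:super}
\nu_N(w)\to\GS,\qquad\chi_N\le C,\qquad\varphi(v)\le\nu_N(v)+C\quad\text{for all }v .
\end{equation}

We also need a variance bound. Let $\Pi$ be a centered Gaussian field with covariance $\sum_pa_pR^p$, with $p$ even. Independent uniform configurations with overlaps $q,q'$ with $\one$ have a mutual overlap of mean $qq'$ and variance $(1-q^2)(1-q'^2)/(N-1)$. Taylor's formula therefore gives
\begin{equation}\label{eq:var}
\Var\Big(\sum_\tau\nu_N(\tau)(\Pi(\one)-\Pi(\tau))\Big)\le\sum_pa_p\Big[\nu_N(1-q^p)^2+\frac{2p^2\chi_N^2}{N-1}\Big].
\end{equation}

\subsection{Two bounds on a Laplace transform}

Let $D(q)=\max\{X(\tau):R(\one,\tau)=q\}$ for $q=1-2n/N$, $1\le n\le N/2$.

\begin{lemma}\label{lem:upper}
$N^{-1}\log\E e^{-\nu_N(D)}\le-\log2+o(1)$.
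\end{lemma}
\begin{proof}
Let $\Omega$ be the event that $\max|H|\le N^2$ and that flipping at most $N^{1/4}$ spins never changes $H$ by more than $N^{0.7}$. A union bound gives $\PP(\Omega^c)\le e^{-cN^{1.15}}$ for large $N$. Since $\nu_N(D)\ge\sum_\tau\nu_N(\tau)X(\tau)$, \eqref{eq:var} gives $\E e^{-2\nu_N(D)}\le e^{CN}$. By Cauchy-Schwarz, $\Omega^c$ is negligible.

Retain the levels with $n\le N^{3/4}$ and those with $n$ a multiple of $\lfloor N^{1/4}\rfloor$. Define $v$ at level $n$ as follows. Take $D$ at the last retained level $n'\le n$, round it up to $N^{-1}\mathbb Z$, and add $N^{0.7}$ if $n>N^{3/4}$. On $\Omega$ we have $X\le v$, and $v$ takes at most $\exp(CN^{3/4}\log N)$ values.

By \eqref{eq:super}, $\nu_N$ has total mass at most $CN$, and mass at most $CN^{1/4}$ on the levels $n>N^{3/4}$. So $\nu_N(v-D)\le CN^{0.95}$ on $\Omega$. Each value of $v$ thus contributes at most $2^{1-N}e^{\varphi(v)-\nu_N(v)+CN^{0.95}}$, and \eqref{eq:super} finishes the proof.
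\end{proof}

\begin{lemma}\label{lem:interp}
For each atom $q$ of $\nu_N$, choose $\lambda_q\in\mathbb R$ and a step function $\alpha^q\in\cU$ with $\alpha^q(q)>0$. Then
\begin{equation}\label{eq:interp}
\frac1N\log\E e^{-\nu_N(D)}\ge\log\E\exp\int\big[B_1+\lambda_qq-\Psi_{\alpha^q}(q,B_q+\lambda_q)\big]\nu_N(\mathrm dq)-\frac12\int_0^1\gamma_N^2\dd\theta .
\end{equation}
\end{lemma}
\begin{proof}
Take a spine $[0,1]$ ending in a leaf $o$. At each atom $q$ attach an independent cascade of $\alpha^q\ind_{[q,1)}$. Let $Q$ denote branching times in this tree. On its leaves, take a Gaussian field $\vartheta$ with covariance $N\theta(Q)$ and $N$ fields $Y^i$ with covariance $\xi'(Q)$, all independent.

Consider pairs $(\tau,l)$ with $l$ in the cascade attached at $q=R(\one,\tau)$, together with the pair $(\one,o)$. Compare the two fields
\[
H(\tau)+\vartheta_l\qquad\text{and}\qquad\sum_i\tau_iY_l^i .
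\]
The covariance of the first exceeds that of the second by $N(\xi(R)-R\xi'(Q)+\theta(Q))$. This is nonnegative because $\xi$ is convex. It vanishes when $R=Q$, hence on the diagonal and whenever one of the pairs is $(\one,o)$.

Subtract from each field its value at $(\one,o)$. The resulting fields have equal variances, and the first still has larger covariances. Add the cascade energies $e_l$, and let $D^1(q),D^2(q)$ be the two maxima over the pairs at level $q$. Slepian's inequality gives $\PP(D^1\le v)\ge\PP(D^2\le v)$ for all $v$. Integrating against $e^{-\nu_N(v)}\dd v$ gives $\E e^{-\nu_N(D^1)}\ge\E e^{-\nu_N(D^2)}$.

For $D^2$, use $\sum_i\tau_iY^i_l\le\sum_i|Y_l^i+\lambda_q|-N\lambda_qq$. Let $\vartheta(\cdot)$ and $B^i$ be the paths along the spine. By (C1) we may write, in law,
\begin{align*}
D^1(q)&=G_q+D(q)+\vartheta(q)-\vartheta(1)+\frac N2\int_q^1\alpha^q\dd\theta,\\
D^2(q)&\le G_q+\sum_i\big[\Phi_{\alpha^q}(q,B_q^i+\lambda_q)-\lambda_qq-B_1^i\big].
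\end{align*}
The Gumbel variables $G_q$ are independent of each other and of the other terms, and they have the same laws in both lines. Their Laplace transforms are finite and cancel. The spine terms in the first line contribute $\exp(\frac N2\int\gamma_N^2\dd\theta)$. This gives \eqref{eq:interp}.
\end{proof}

\subsection{Identifying the supergradient}

\begin{lemma}\label{lem:id}
The measures $(1-q)\nu_N(\mathrm dq)$ converge weakly on $[0,1]$ to $(1-q)\nu(\mathrm dq)$.
\end{lemma}
\begin{proof}
Pass to a subsequence along which $\chi_N\to\hat\chi$ and $\gamma_N\to\hat\gamma\in\cU$ at continuity points. We must show that $\hat\gamma=\gamma$ and $\hat\chi=\int_0^1\gamma$.

By \eqref{eq:control},
\[
0\le\Phi_\alpha(s,x)-|x|-\frac12\int_s^1\xi''\alpha\le\sqrt{\xi'(1)-\xi'(s)} .
\]
Hence $|\Psi_\alpha(s,x)-|x||\le C\sqrt{1-s}$ as long as $\int\alpha$ is bounded. Using \eqref{eq:control} on $[0,s]$, we conclude that $\Psi_{\gamma_N}\to\Psi_{\hat\gamma}$ uniformly. By convexity and the bound on $\partial_x^2\Phi_{\hat\gamma}$, the $x$-derivatives converge uniformly away from $s=1$. So do the diffusions $Z$, by Gronwall's inequality.

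By the formulas of It\^o and Girsanov, the diffusion $Z$ for $\gamma_N$ started at $\lambda$ has density
\begin{equation}\label{eq:gir}
\exp\int\big[|B_1+\lambda|-\Phi_{\gamma_N}(q,B_q+\lambda)\big]\nu_N(\mathrm dq)
\end{equation}
with respect to the law of $B+\lambda$. Also $\PP(Z_1>0\mid Z_q)=(1+\mu_q)/2$. We now combine Lemmas \ref{lem:upper} and \ref{lem:interp} in two ways. Each time we keep only the event $Z_1>0$, on which the absolute value in \eqref{eq:gir} can be dropped.

First take $\alpha^q=\gamma_N$ and $\lambda_q=\lambda$ for all $q$. The $\theta$ terms cancel, and we get
\[
\log\big(1+\partial_x\Phi_{\gamma_N}(0,\lambda)\big)\le\lambda\chi_N+o(1).
\]
In the limit this holds for every $\lambda$, with equality at $\lambda=0$. Therefore
\begin{equation}\label{eq:chi}
\hat\chi=\partial_x^2\Phi_{\hat\gamma}(0,0).
\end{equation}
Suppose $\hat\gamma=0$. Then \eqref{eq:super} and \eqref{eq:chi} give $\GS=\xi'(1)\hat\chi=\sqrt{2\xi'(1)/\pi}=\cP(0)$. This contradicts $\gamma\ne0$. So $a=\min\supp\mathrm d\hat\gamma$ exists in $[0,1)$.

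Second, fix an interval $J$ away from $1$, a positive step function $\alpha$ and a real $\lambda$. Take $(\alpha^q,\lambda_q)=(\alpha,\lambda)$ on $J$ and $(\gamma_N,0)$ elsewhere. Jensen's inequality, conditionally on the event $Z_1>0$ of probability $1/2$, gives
\[
\int_J\Big(\E\big[(1+\mu_q)\big(\Psi_{\gamma_N}(q,Z_q)-\Psi_\alpha(q,Z_q+\lambda)\big)\big]+\lambda q\Big)\nu_N(\mathrm dq)\le o(1).
\]
The integrand converges uniformly on $J$ to a continuous function. Let $N\to\infty$ and then shrink $J$ to $a$. With $\mu$ now referring to $\hat\gamma$, and since $Z_a=B_a$,
\[
\E\big[(1+\mu_a)\big(\Psi_{\hat\gamma}(a,B_a)-\Psi_\alpha(a,B_a+\lambda)\big)\big]+\lambda a\le0 .
\]
By $L^1$ continuity this holds for all $\alpha\in\cU$.

Taking $\alpha=\hat\gamma$ and differentiating at $\lambda=0$ gives $\Gamma(a)=a$. Taking $\lambda=0$, the term with $\mu_a$ vanishes by parity. What remains says that $\cP(\hat\gamma)\le\cP(\alpha)$ whenever $\alpha$ vanishes on $[0,a)$. Lemma \ref{lem:a} gives $\hat\gamma=\gamma$. Finally, \eqref{eq:chi} and Lemma \ref{lem:gamma} give $\hat\chi=\int_0^1\gamma$.
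\end{proof}

\subsection{Proofs of Lemmas \ref{lem:count}, \ref{lem:net} and \ref{lem:field}}

\begin{proof}[Proof of Lemma \ref{lem:count}]
By concavity, $\varphi(u)$ lies between the values of $\nu_N(u)$ for supergradients at $u$ and at $0$. Both tend to $\nu(u)$ by Lemma \ref{lem:id}. This is the first claim.

Let $A\subset\{x\le0\}$ be a decreasing Borel set, and fix $\lambda\in(0,1)$. We use the inequality
\[
\MM((1-\lambda)S_1+\lambda S_2)\ge\MM(S_1)^{1-\lambda}\MM(S_2)^\lambda .
\]
For $S_1=\{(1-\lambda)x\in A\}$ and $S_2=\{x\le u/\lambda\}$, the combination lies in $\{x-u\in A\}$. By the first claim,
\[
P_u(A)\ge(1-o(1))\,P_0((1-\lambda)X\in A).
\]
The sets $S_1=\{(1-\lambda)(x-u)\in A\}$ and $S_2=\{x\le-(1-\lambda)u/\lambda\}$ give the same inequality with $P_u$ and $P_0$ exchanged. The errors are uniform in $A$. Integrating over the level sets of $F$ gives $\limsup|P_u[F]-P_0[F]|\le C\lambda$. Let $\lambda\to0$.
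\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
This is Ekeland's argument \cite{Eke}. On the cube, $d=1-r$ satisfies the triangle inequality. Given $\tau\in A_L$, let $\sigma$ maximize $H-Kd(\tau,\cdot)$. Then
\begin{equation}\label{eq:eke}
\sigma\in A_L,\qquad d(\sigma,\tau)\le L/K,\qquad X^\sigma\le u_K,\quad\text{where }u_K(q)=\min(K(1-q),L).
\end{equation}
Take $K$ large and choose the sign of $\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:field}]
Let $\nu_N$ be the supergradient at $0$. For an even function $\Pi$ independent of $H$, let $\pm\sigma_\Pi$ maximize $H+\Pi$. The bound $\varphi(v)\le\nu_N(v)$ gives
\begin{equation}\label{eq:density}
\PP(\sigma_\Pi=\pm\sigma\mid\Pi)\le2^{1-N}\exp\sum_\tau\nu_N(\tau)\big(\Pi(\sigma)-\Pi(\sigma\tau)\big).
\end{equation}
The average of $M(\sigma\tau)$ over $\{R(\one,\tau)=q\}$ is $qM(\sigma)$. So for $\Pi=h|M|$ the exponent is at most $h\chi_N|M(\sigma)|$. Hence $\E e^{m_N(h)}\le\E e^{(1+h\chi_N)|M(\one)|}$, which is bounded.

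Next take $\Pi=s\Pi_p$, where $\Pi_p$ is Gaussian with covariance $R^p$ and $p$ is even. Put $b_p=\nu(1-q^p)$, which is $o(p)$ by dominated convergence. By \eqref{eq:density}, Cauchy-Schwarz and \eqref{eq:var}, for $x\ge0$,
\[
\PP(\Pi(\sigma_\Pi)\ge x)\le\exp\big(s^2b_p^2+o(1)-x^2/(4s^2)\big).
\]
So $\E\Pi(\sigma_\Pi)\le2s^2b_p+Cs+o(1)$. Also $\max_{A_L}\Pi\le L+\Pi(\sigma_\Pi)$. Choosing $s=b_p^{-1/2}$ gives
\begin{equation}\label{eq:width}
\limsup_N\E\max_{A_L}\Pi_p\le(L+2)\sqrt{b_p}+C=o(\sqrt p).
\end{equation}

Use \eqref{eq:eke} with $K=4Lp$. The number $n$ of possible centers $\sigma$ satisfies $\limsup_N\E\log n\le\nu(u_K)=o(p)$. Any two points of $A_L$ with $R>1-1/(4p)$ lie in a common cap $\{R(\sigma,\cdot)\ge1-1/(2p)\}$ around a center. For pairs in such a cap, $1-R\le1/p$ and hence $1-R\le2(1-R^p)/p$.

Let $\mathbf g$ be Gaussian and condition on $H$. Apply the Sudakov-Fernique inequality within each cap, and Gaussian concentration with a union bound over the caps. The expected maximum of $|M(\tau)-M(\sigma)|$, over all centers $\sigma$ and all $\tau\in A_L$ in their caps, is then at most
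\[
Cp^{-1/2}\Big(\E\max_{A_L}\Pi_p+\sqrt{\E\log(4n)}\Big).
\]
By \eqref{eq:width}, this vanishes as $N\to\infty$ and then $p\to\infty$. For fair signs, the expected maximum is at most $\sqrt{\pi/2}$ times the Gaussian one, by Jensen's inequality.
\end{proof}

\section{Applying this method to the spherical model}\label{sec:sphere}

By rotation invariance and $|\mathbf g|/\sqrt N\to1$, we may take $\mathbf g$ Gaussian. Put $b_p=p\chi_0+\nu(1-q^p)$. The constant $\GS$ is convex in $c_p$ and is a minimum of smooth functions of $c_p$. So it is differentiable, with derivative $c_pb_p$. As in \cite{AC2}, convexity and concentration then give
\begin{equation}\label{eq:Hp}
H_p(\sigma)/N\to c_pb_p\quad\text{in probability, uniformly on }A_{o(N)}.
\end{equation}
All exponential moments of $\max|H_p|/N$ are bounded in $N$.

\begin{proof}[Proof of Lemma \ref{lem:count} on the sphere]
First let $u=\sum_pu_p(1-q^p)$ be an even polynomial with $u'(1)=0$. Every $\sigma$ with $X^\sigma\le u$ is a critical point. By the Kac-Rice formula \cite[Chapter 6]{AW} and rotation invariance, expected sums over critical points are a constant multiple of $\E[\,\cdot\,|\det\nabla^2H(\one)|\mid\nabla H(\one)=0]$.

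Adding $\sum_pu_pR(\one,\cdot)^p$ to $H$ turns $X$ into $X-u$. It changes neither the gradient nor the Hessian at $\one$. So for $F\ge0$ supported on $\{X\le0\}$, the Cameron-Martin formula gives
\[
\MM[F(X-u)]=\E\Big[F(X^{\sigma^*})\exp\Big(\sum_p\frac{u_pH_p(\sigma^*)}{c_pN}+O(1/N)\Big)\Big],
\]
where $\sigma^*$ is the ground state. For $F\le1$ this equals $e^{\nu(u)}P_0[F]+o(1)$, by \eqref{eq:Hp}.

Any $u\in\cT$ lies between two such polynomials $u^-\le u^+$ with $\nu(u^+-u^-)$ arbitrarily small. To find them, approximate $u/(1-q^2)^2$ from both sides. If $F$ is nonincreasing, then $F(X-u^-)\le F(X-u)\le F(X-u^+)$. This proves the lemma, in fact for all nonincreasing $F$ with values in $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net} on the sphere]
Join two points of $A_L$ when their overlap exceeds $q'$. The components are compact, and the top of each is a $q'$-maximum. Take a short interval $J$ with admissible endpoints inside $(1-\ep^2/2,1)$. For $q'$ close enough to $1$, a component that reaches distance $\ep$ from its top has a point whose overlap with the top lies in $J$. By \eqref{eq:shell}, this has limiting probability at most $e^{L\gamma(1-)}(2L+1)\nu(J)$, which we can make arbitrarily small. So $u=L\ind_{[0,q']}$ works.
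\end{proof}

Lemmas \ref{lem:ultra} and \ref{lem:cascade} now hold on the sphere. By \eqref{eq:number}, the expected number of $q'$-maxima in $A_L$ that are not $q$-maxima is asymptotically at most $e^{L\gamma(1-)}-e^{L\gamma(q)}$, whatever $q'>q$ is. A diagonal argument therefore gives $\ep_N\to0$ with the following property.
\begin{enumerate}
\item[($*$)] Given $L$ and $\delta$, there are admissible $q$ arbitrarily close to $1$ such that, with probability at least $1-\delta$ for large $N$, every point of $A_L$ is within $\ep_N$ of a $q$-maximum in $A_L$.
\end{enumerate}

The next lemma replaces Lemma \ref{lem:field} and produces the linear part of the response.

\begin{lemma}\label{lem:local}
For admissible $q$, any $L$ and any real $h$,
\[
F_\sigma(h):=\max_{\|\tau-\sigma\|\le\ep_N}(H+hM)(\tau)-(H+hM)(\sigma)\to\chi_0h^2/2
\]
in probability, uniformly over the $q$-maxima $\sigma\in A_L$.
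\end{lemma}
\begin{proof}
By symmetry take $h>0$. Let $\Pi$ be an independent Gaussian field with covariance $R^p/p$, with $p$ even, and let $\sigma_h$ maximize $H+h\Pi$. Gaussian regression gives
\[
\Pi=\frac{h/p}{Nc_p^2+h^2/p}\,(c_pH_p+h\Pi)+\Pi^\perp,
\]
where $\Pi^\perp$ is independent of $H+h\Pi$ and has variance at most $1/p$. By \eqref{eq:Hp}, $\limsup_N\E|\Pi(\sigma_h)-hb_p/p|\le p^{-1/2}$, locally uniformly in $h$. Also $b_p/p\to\chi_0$. Let $p=p_N\to\infty$ slowly, with $p_N\ep_N^2\to0$. Integrating in $h$, we get
\begin{equation}\label{eq:global}
\max(H+h\Pi)-\max H\to\chi_0h^2/2\quad\text{in probability}.
\end{equation}
Moreover $\sigma_h\in A_{\chi_0h^2+1}$ with probability tending to one.

Let $f_h(X)$ be the expectation over $\Pi$ of $\max_{\|\tau-\one\|\le\ep_N}(X+h\Pi)(\tau)$. The number of $q$-maxima in $A_L$ is tight. So by Gaussian concentration, the maximum of $H+h\Pi$ near each of them is $H(\sigma)+f_h(X^\sigma)+o(1)$.

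By \eqref{eq:global}, $f_h\le\chi_0h^2/2+o(1)$ in $P_0$-probability. Since $f_h$ is monotone in $X$, the spherical proof of Lemma \ref{lem:count} with $u=L\ind_{[0,q]}$ transfers this bound to every $q$-maximum in $A_L$.

By ($*$), with probability close to one the maximum in \eqref{eq:global} is attained near some $q$-maximum. By the upper bound, this $q$-maximum lies in $A_{o(1)}$. By \eqref{eq:number}, it is then the ground state with high probability. Hence $f_h\to\chi_0h^2/2$ in $P_0$-probability, and this again transfers to all $q$-maxima in $A_L$.

On an $\ep_N$-ball, the increments of $M$ and $\Pi$ have variances that agree up to a factor $1+o(1)$. So for each $\eta>0$ and large $N$, the Sudakov-Fernique inequality gives
\[
f_h(X^\sigma)\le\E[F_\sigma(h)\mid H]\le f_{h+\eta}(X^\sigma).
\]
Finally, $\Var(F_\sigma(h)\mid H)\le h^2\ep_N^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} on the sphere]
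We first show that the ground states for $h\le h_0$ lie in $A_L$ with $L$ tight. Let $\Pi_2$ be independent with covariance $R^2$. Adding $s\Pi_2$ to $H$ raises $c_2^2$ by $s^2/N$, and so raises the expected maximum by at most $Cs^2$. Taking $s=\sqrt L$ gives $\E\max_{A_L}\Pi_2\le C\sqrt L$.

Put $\varpi=\E[\max_{A_L}\Pi_2\mid H]$. By Sudakov's minoration, $A_L$ is covered by $2e^{C\varpi^2}$ balls of radius $1/2$. On each ball the increments of $M$ are dominated by those of $\Pi_2$. Sudakov-Fernique and concentration give $\E\max_{A_L}M\le C\sqrt L$ for $L\ge1$. A ground state in $A_{2L}\setminus A_L$ requires $h_0\max_{A_{2L}}M\ge L$, which has probability at most $Ch_0L^{-1/2}$. Summing over dyadic $L$ proves tightness.

By ($*$), with probability close to one we therefore have, for all $h\le h_0$,
\[
E_N(h)=\max_\sigma\big(H(\sigma)-\max H+hM(\sigma)+F_\sigma(h)\big),
\]
where $\sigma$ runs over the $q$-maxima in $A_L$, with both signs. The functions $F_\sigma$ are convex. So Lemma \ref{lem:local} gives $F_\sigma(h)\to\chi_0h^2/2$ and $F_\sigma'(h\pm)\to\chi_0h$, uniformly on $[0,h_0]$.

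The argument following \eqref{eq:approx} now gives \eqref{eq:cauchy} for $E_N(h)-\chi_0h^2/2$. With it come the limit $\cE$, formula \eqref{eq:fdd}, the law of $m(h)$ and the finite-dimensional convergence of $m_N$.

Finally, $m_N(h)-\chi_0h$ is uniformly within $o(1)$ of $M(\sigma)$ for the maximizing $\sigma$. The finitely many limiting lines have distinct slopes. Almost surely no three of them meet at a point, because the energy gaps have a joint density given the slopes. So jumps do not merge, and the convergence holds in the $J_1$ topology.
\end{proof}

\end{document}
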